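# A Sharp Sampling Threshold for Space-Time Total Positivity of Meixner Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Meixner Lévy process resembles a Cauchy process over short times and a Brownian motion over long times. The densities of both limits are totally positive in time and distance from the center. We ask whether the Meixner density shares this property, and find that the answer depends on how often the process is observed. Along an arithmetic progression of times, total positivity of all orders holds if and only if the shape parameter of one increment is at least $1/2$. For irregular sets of shape parameters we give a sufficient condition and a necessary condition, with the same critical density $2$. On every interval of shape parameters the order of total positivity is finite, and lies between two linear functions of the left endpoint. Applications are given to term structures of expected payoffs and to likelihood ratio weights of higher order.

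*Keywords:* Descartes' rule of signs; Lévy process; likelihood ratio method; Meixner distribution; total positivity; variation diminishing property.

*2020 Mathematics Subject Classification:* 60G51, 60E07, 15B48, 33B15.

## 1 Introduction

The likelihood ratio method expresses a parameter sensitivity as the expectation of the payoff multiplied by a score. For the Meixner distribution and Lévy process [2, 13], Kawai [7] computes the score and the Hessian of the log-likelihood from the explicit density. The shape parameter $\delta$ plays the role of time, and it interacts with the standardized space variable only through the kernel

$$K(\delta,x):=|\Gamma(\delta+ix)|^2,\qquad \delta>0,\ x\ge 0 .$$

The formulas of [7] show that the score for $\delta$ increases with the distance from the location parameter. Consequently, all minors of order two of $K$ are positive. It is natural to ask about the larger minors. If they are all non-negative, that is, if $K$ is totally positive, then an expected payoff cannot oscillate in the maturity more often than the payoff oscillates in space. There is reason to expect this, since the short-time and long-time limits of the process have the totally positive kernels $1/(t^2+x^2)$ and $e^{-x^2/(2t)}$.

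The classical approach to total positivity in space-time is due to Karlin and Proschan [6] and Karlin [4], and deduces it from total positivity of the one-step transition kernel. For a Meixner increment of shape $h$, the reciprocal of the Laplace transform is essentially $\cos^{2h}$. By Schoenberg's theorem [12], the one-step kernel is therefore totally positive of all orders only when $2h$ is an integer. Simon [14] characterizes space-time total positivity for strictly stable semigroups, where self-similarity makes all time scales equivalent. To the best of our knowledge, the Meixner case has not been studied beyond what the classical approach gives.

In this paper we prove the following.

* If $0<\delta_1<\delta_2<\cdots$ satisfy $\delta_j>(j-1)/2$, then all minors of $K$ with these shapes are strictly positive (Theorem 3.1).
* If $K$ is totally positive on a set of shapes, then the reciprocals of the shapes in any window $[A,B]\subset[1,\infty)$ sum to at most $2\ln(B/A)+C$, where $C$ is an absolute constant (Theorem 3.3).
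* In particular, $K$ is totally positive along an infinite arithmetic progression of mesh $h$ if and only if $h\ge1/2$ (Corollary 3.7).
* On an interval of shapes with left endpoint $\delta$, the order of total positivity lies between $\lfloor2\delta\rfloor+2$ and $C(\delta+1)$, and equals $2$ for small $\delta$ (Corollary 3.8).

Thus the discrete set of meshes covered by the classical approach is replaced by a half-line, and this half-line is optimal. Its endpoint is the shape at which the Meixner law is that of a scaled logarithm of a ratio of gamma variables (see [7, (3.11)]). We do not determine the best constant $C$.

The paper proceeds as follows. Section 2 collects notation and the known facts we use. In Section 3.1 we prove the sufficient condition by a Rolle theorem for an imaginary shift. In Section 3.2 we prove the necessary condition by constructing a linear combination of Meixner densities with too many zeros. Section 3.3 combines the two, and Section 4 returns to expected payoffs and their sensitivities.

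## 2 Preliminaries

For $\alpha>0$, $|\beta|<\pi$, $\delta>0$ and $\mu\in\mathbb R$, write $\theta=(\alpha,\beta,\delta,\mu)$ and $\tilde x=(x-\mu)/\alpha$. The distribution $\text{Meixner}(\alpha,\beta,\delta,\mu)$ has the density

$$f(x;\theta)=\frac{c_\beta(\delta)}{\alpha}\,e^{\beta\tilde x}K(\delta,\tilde x),\qquad c_\beta(\delta):=\frac{(2\cos(\beta/2))^{2\delta}}{2\pi\Gamma(2\delta)}. \tag{2.1}$$

Let $\{X_t:t\ge0\}$ be the Lévy process with this law at time one. Then $X_t$ has parameters $(\alpha,\beta,t\delta,t\mu)$, and $Y_t:=|X_t-t\mu|/\alpha$ has the density

$$2c_\beta(t\delta)\cosh(\beta x)\,K(t\delta,x),\qquad x>0. \tag{2.2}$$

Positive factors depending on one variable do not change the sign of a minor. All our results on $K$ thus apply to every Meixner process, symmetric or not.

For complex arguments we set $K(\zeta,x):=\Gamma(\zeta+ix)\Gamma(\zeta-ix)$. The product formula for the gamma function gives

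$$K(\zeta,x)=\Gamma(\zeta)^2\prod_{k=0}^{\infty}\Big(1+\frac{x^2}{(\zeta+k)^2}\Big)^{-1}, \tag{2.3}$$

and Stirling's formula gives

$$K(\delta,x)\sim2\pi x^{2\delta-1}e^{-\pi x},\qquad \operatorname{Re}x\to+\infty, \tag{2.4}$$

uniformly for bounded $\operatorname{Im}x$. In particular, the functions $K(\delta,\cdot)$ are linearly independent.

A *minor of order $n$ on* $D\subset(0,\infty)$ is a determinant $\det[K(\delta_j,x_k)]_{j,k=1}^n$ with $\delta_1<\dots<\delta_n$ in $D$ and $0\le x_1<\dots<x_n$. The *order* $r(D)$ is the supremum of those $r$ for which all minors of order at most $r$ on $D$ are non-negative. We call $K$ *totally positive on $D$* if $r(D)=\infty$, and *strictly* so if all minors are positive.

We write $S(g)$ for the number of sign changes of a function $g$ on $(0,\infty)$, or of a sequence, and $Z(g)$ for the number of distinct zeros of $g$ in $[0,\infty)$. Also, $(z)_k:=z(z+1)\cdots(z+k-1)$. We use three known facts.

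**(F1)** (Rules of Laguerre and Descartes; see [11, Part V] and [5].) Let $g\not\equiv0$ be continuous on an interval, with $p$ sign changes. Then $u\mapsto\int e^{-uv}g(v)\,dv$ has at most $p$ zeros in any open interval of absolute convergence. A non-zero real power series has, inside its interval of convergence and counting multiplicity, no more positive zeros than its coefficients have sign changes.

**(F2)** (Variation diminishing property [5, Chapter 5].) Integration against a totally positive kernel, when absolutely convergent, does not increase the number of sign changes.

**(F3)** (The continuous dual Hahn integral [1, 15]; see [8, Section 9.3].) For $a,b,c>0$,

$$\frac1{2\pi}\int_0^\infty\frac{K(a,x)K(b,x)K(c,x)}{|\Gamma(2ix)|^2}\,dx=\Gamma(a+b)\Gamma(a+c)\Gamma(b+c).$$

## 3 Main Results

### 3.1 Total Positivity for Sparse Shapes

**Theorem 3.1.** *Let $0<\delta_1<\dots<\delta_n$ satisfy*

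$$\delta_j>\frac{j-1}{2},\qquad j=1,\dots,n-1. \tag{3.1}$$

*Then every non-trivial real linear combination of $K(\delta_1,\cdot),\dots,K(\delta_n,\cdot)$ has at most $n-1$ zeros in $[0,\infty)$. Moreover, $K$ is strictly totally positive on $\{\delta_1,\dots,\delta_n\}$.*

We follow the pattern of Laguerre's proof of the rule of signs: divide by the first function and differentiate. The derivative is replaced by the imaginary difference operator associated with the Wilson polynomials [8, 15]. The next lemma supplies the required form of Rolle's theorem.

**Lemma 3.2.** *Let $0<\delta_1<\dots<\delta_n$ with $\delta_2>1/2$, and let $c_1,\dots,c_n$ be real with $(c_2,\dots,c_n)\neq0$. It holds that*

$$Z\Big(\sum_{j=1}^nc_jK(\delta_j,\cdot)\Big)\le1+S\Big(\sum_{j=2}^nc_j(\delta_j-\delta_1)K(\delta_j-\tfrac12,\cdot)\Big).$$

*Proof.* Define
$$R(x):=c_1+\sum_{j=2}^nc_j\frac{K(\delta_j,x)}{K(\delta_1,x)}.$$
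This function is even, real on $\mathbb R$ and holomorphic for $|\operatorname{Im}x|<\delta_2$. By (2.4) it grows at most polynomially in $|\operatorname{Im}x|\le1/2$. For real $y$, the relation $\Gamma(z+1)=z\Gamma(z)$ gives

$$\frac{K(\delta_j,y+i/2)}{K(\delta_1,y+i/2)}=\big(\delta_j-\tfrac12-iy\big)\big(\delta_1-\tfrac12+iy\big)\frac{K(\delta_j-\frac12,y)}{K(\delta_1+\frac12,y)}.$$

Hence

$$H(y):=\operatorname{Im}R(y+i/2)=\frac{y}{K(\delta_1+\frac12,y)}\sum_{j=2}^nc_j(\delta_j-\delta_1)K(\delta_j-\tfrac12,y),$$

which is odd and not identically zero.

The harmonic function $\operatorname{Im}R$ vanishes on $\mathbb R$ and has polynomial growth in the strip. It is therefore the Poisson integral of its boundary values:

$$\operatorname{Im}R(x+iv)=\int_{\mathbb R}\frac{\sin2\pi v}{\cosh2\pi(x-y)+\cos2\pi v}H(y)\,dy,\qquad0\le v<\tfrac12 .$$

Differentiating in $v$ at $v=0$ and using that $H$ is odd, we get

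$$R'(x)=\pi\int_{\mathbb R}\frac{H(y)\,dy}{\cosh^2\pi(x-y)}=4\pi\sinh(2\pi x)\int_0^\infty\frac{\sinh(2\pi y)H(y)}{(\cosh2\pi x+\cosh2\pi y)^2}\,dy .$$

Since $(p+q)^{-2}=\int_0^\infty ue^{-up}e^{-uq}\,du$, the last integral is an iterated Laplace transform in the variables $p=\cosh 2\pi x$ and $q=\cosh2\pi y$. Two applications of (F1) show that $R'$ has at most $S(H)$ zeros in $(0,\infty)$. By Rolle's theorem, $Z(R)\le1+S(H)$. $\square$

*Proof of Theorem 3.1.* The bound on the zeros is trivial for $n=1$. It holds for $n=2$ because $K(\delta_2,x)/K(\delta_1,x)$ is strictly increasing in $x\ge0$, by (2.3).

For $n\ge3$ we have $\delta_2>1/2$, and the $n-1$ numbers $\delta_2-\frac12,\dots,\delta_n-\frac12$ again satisfy (3.1). A non-zero multiple of $K(\delta_1,\cdot)$ has no zeros. For any other non-trivial combination, the bound follows from Lemma 3.2 by induction.

It follows that $\det[K(\delta_j,x_k)]$ does not vanish on the connected set $0\le x_1<\dots<x_n$. By (2.4), its quotient by $K(\delta_n,x_n)$ tends to the leading minor of order $n-1$ as $x_n\to\infty$. The determinant is thus positive by induction. Every subfamily of $\delta_1,\dots,\delta_n$ also satisfies (3.1), which covers the remaining minors. $\square$

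### 3.2 Failure of Total Positivity for Dense Shapes

For a finite non-empty set $D\subset[1,\infty)$, define its *excess* by

$$\mathcal E(D):=\sum_{\delta\in D}\frac1\delta-2\ln\frac{\max D}{\min D}.$$

Logarithmic sums over windows are familiar from the work of Malliavin and Rubel [10] on zeros of entire functions, although we do not use that theory.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. If $D\subset[1,\infty)$ is finite and $\mathcal E(D)\ge C$, then for some $k$, a linear combination of $k$ of the functions $K(\delta,\cdot)$, $\delta\in D$, changes sign at least $k$ times on $(0,\infty)$. In particular, $K$ has a negative minor on $D$.*

The last assertion comes from the following elementary lemma.

**Lemma 3.4.** *Suppose that a linear combination $F$ of $K(\delta_1,\cdot),\dots,K(\delta_k,\cdot)$ satisfies $S(F)\ge k$, where $0<\delta_1<\dots<\delta_k$. Then some minor of order $k$ on $\{\delta_1,\dots,\delta_k\}$ is negative. Moreover, for each $\delta_{k+1}>\delta_k$ there are points $0<x_0<\dots<x_k$ and a vector $v$ with $S(v)\le k-1$ such that the numbers $\sum_lK(\delta_j,x_l)v_l$, $j=1,\dots,k+1$, strictly alternate in sign.*

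*Proof.* Choose $x_0<\dots<x_k$ at which $F$ strictly alternates. Let $d_l$ be the minor on $\{\delta_1,\dots,\delta_k\}$ that omits $x_l$. By analyticity and linear independence, we may move the points slightly so that all $d_l$ are non-zero and the square matrix $[K(\delta_j,x_l)]$ of size $k+1$ is invertible.

The vector $v_l=(-1)^ld_l$ is orthogonal to the first $k$ rows of this matrix. Thus $\sum_ld_l|F(x_l)|=0$, and the $d_l$ take both signs. This proves the first claim and shows that $S(v)\le k-1$. By invertibility, $v$ is not orthogonal to the last row, and a small perturbation of $v$ gives the first $k$ sums any prescribed signs. $\square$

We now prepare the proof of Theorem 3.3. Let $C\ge7$ and $L:=C+3$. We may replace $D$ by a subset that is minimal, with respect to inclusion, among those of excess at least $C$. Write

$$D=\{\delta_0<\dots<\delta_n\},\qquad A:=\delta_0,\qquad B:=\delta_n,\qquad\Lambda:=\sum_{j=0}^n\frac1{\delta_j},$$

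and note that $n\ge1$. Removing $B$ lowers the excess by at most one. By minimality, every non-empty subset of $D$ therefore has excess at most $C+1$. Hence
$$\sum_{v<\delta_j\le u}\frac1{\delta_j}\le2\ln\frac uv+C+1,\qquad 0<v<u.$$
Integration over $v\in(0,u)$ gives $\#\{j:\delta_j\le u\}\le Lu$. From this bound and $\mathcal E(D)\ge C$ we obtain

$$\delta_j\ge\frac{j+1}L,\qquad n+1\le LB,\qquad\sum_{j=0}^n\frac1{\delta_j^2}\le\frac{2L}A,\qquad e^{-\Lambda/2}\le\frac AB\,e^{-(L-3)/2}. \tag{3.2}$$

For an integer $a\ge L^2B$, define

$$m(\zeta):=\frac{\Gamma(a)^2}{\Gamma(a+\zeta)^2}\prod_{j=0}^n\Big(1-\frac\zeta{\delta_j}\Big)^{-1},\qquad F_a(x):=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1/2}K(\zeta,x)\,m(\zeta)\,d\zeta. \tag{3.3}$$

Observe that

$$\Gamma(\zeta)^2m(\zeta)=\Big(\frac{(a-1)!}{(\zeta)_a}\Big)^2\prod_{j=0}^n\Big(1-\frac\zeta{\delta_j}\Big)^{-1} \tag{3.4}$$

is rational and $O(|\zeta|^{-2})$ at infinity. By (2.3), $K(\zeta,x)/\Gamma(\zeta)^2\to1$ as $|\zeta|\to\infty$ with $\operatorname{Re}\zeta$ bounded below. We may thus close the contour to the right, which gives

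$$F_a=(-1)^n\,\Gamma(a)^2\Big(\prod_{j=0}^n\delta_j\Big)G,\qquad G(x):=\sum_{j=0}^n\frac{K(\delta_j,x)}{\Gamma(a+\delta_j)^2\prod_{l\ne j}(\delta_j-\delta_l)}. \tag{3.5}$$

On the line $\zeta=\frac12+iv$, the reflection formula yields

$$|K(\zeta,x)|^2=\frac{\pi^2}{\cosh^2\pi v+\sinh^2\pi x}\le|\Gamma(\zeta)|^4. \tag{3.6}$$

The modulus of (3.4) is at most $2^{n+1}|\zeta|^{-2}$ on this line. Therefore

$$|F_a(x)|\le2^{n+1},\qquad x\in\mathbb R. \tag{3.7}$$

The function $G$ is the divided difference of $\delta\mapsto K(\delta,x)/\Gamma(a+\delta)^2$ at the points of $D$. It is a biorthogonal analogue of a continuous dual Hahn polynomial, in the spirit of [3, 9]. Its orthogonality relations force $n$ sign changes. The next lemma shows that a sign change near the origin forces an additional one.

**Lemma 3.5.** *The following holds for all sufficiently large $L$. If $a\ge L^2B$ is an integer and $F_a$ takes both signs in $(0,a/10]$, then $S(F_a)\ge n+1$.*

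*Proof.* Set

$$w(x):=\frac{K(a,x)^2}{2\pi|\Gamma(2ix)|^2}=\frac{K(a,x)^2\,x\sinh2\pi x}{\pi^2},\qquad P_k(s):=\prod_{j=0}^{k-1}\big(s+(a+j)^2\big).$$

Since $K(a+k,x)=P_k(x^2)K(a,x)$, (F3) gives
$$\int_0^\infty K(\delta,x)P_k(x^2)w(x)\,dx=\Gamma(2a+k)\,(a+\delta)_k\,\Gamma(a+\delta)^2 .$$
Dividing by $\Gamma(a+\delta)^2$ and taking divided differences in $\delta$, we get

$$\int_0^\infty G(x)P_k(x^2)w(x)\,dx=\begin{cases}0,&k<n,\\ \Gamma(2a+n),&k=n,\\ \Gamma(2a+n+1)\sum_{j=0}^n(a+j+\delta_j),&k=n+1.\end{cases} \tag{3.8}$$

In particular, $G\not\equiv0$ is orthogonal to all polynomials in $x^2$ of degree less than $n$, so that $S(G)\ge n$.

Suppose that $G$ changes sign at exactly $n$ points $x_1<\dots<x_n$. Then $x_1\le a/10$. Put $s_j:=x_j^2$ and $Q(s):=\prod_{j=1}^n(s-s_j)$. The function $G(x)Q(x^2)$ has constant sign, so by (3.8)

$$\rho(dx):=\frac{G(x)Q(x^2)w(x)}{\Gamma(2a+n)}\,dx$$

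is a probability measure on $(0,\infty)$. The polynomial
$$P_{n+1}(s)-Q(s)\Big(s+\sum_{j=1}^ns_j+\sum_{j=0}^n(a+j)^2\Big)$$
has degree less than $n$. Hence (3.8) gives

$$\int x^2\rho(dx)+\sum_{j=1}^ns_j=\sum_{j=0}^n\big[(a+j)(a+n-j)+(2a+n)\delta_j\big]\le2(n+1)a^2\le a^3, \tag{3.9}$$

where we have used $n+1\le a/L$, $B\le a/L^2$ and $L\ge10$.

Next, $\int(x^2-s_1)^{-1}\rho(dx)=0$, because $Q(s)/(s-s_1)$ has degree $n-1$. Together with Jensen's inequality and (3.9), this yields

$$\frac1{a^3}\le\int\frac{\rho(dx)}{|x^2-s_1|}=2\int_0^{x_1}\frac{\rho(dx)}{s_1-x^2}\le\frac{2\sup|G|}{\Gamma(2a+n)}\Big(\prod_{j=2}^ns_j\Big)\int_0^{a/10}w(x)\,dx. \tag{3.10}$$

We estimate the factors on the right.

* By (3.5) and (3.7), $\sup|G|\le2^{n+1}\big/\big(\Gamma(a)^2\prod_j\delta_j\big)$.
* By (3.9) and the arithmetic-geometric mean inequality, $\prod_{j\ge2}s_j\le(6a^2)^{n-1}$.
* Since $K(a,x)\le\Gamma(a)^2$ and $e^{\pi/5}<2$, the integral of $w$ is at most $\Gamma(a)^4a^22^a$.
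* It holds that $\Gamma(2a+n)\ge(2a)^n\Gamma(2a)$ and $\Gamma(a)^2/\Gamma(2a)\le4^{1-a}$.

With (3.2), the right hand side of (3.10) is thus at most

$$2^{-a}\frac{(6a)^{n+1}}{\prod_j\delta_j}\le2^{-a}\frac{(6aL)^{n+1}}{(n+1)!}\le2^{-a}\Big(\frac{6eaL}{n+1}\Big)^{n+1}\le2^{-a}(6eL^2)^{a/L}.$$

The last step uses $n+1\le a/L$ and the fact that $u\mapsto(6eaL/u)^u$ increases on $(0,6aL]$. For large $L$ we conclude that $a^{-3}\le2^{-a/2}$. This is false, since $a\ge L^2$. $\square$

**Lemma 3.6.** *For all sufficiently large $L$, there is an integer $a\ge L^2B$ such that $F_a$ takes both signs in $(0,a/10]$.*

*Proof.* All limits are taken as $L\to\infty$, and are uniform over sets $D\subset[1,\infty)$ satisfying (3.2). Put $y:=ae^{-\Lambda/2}$. By Taylor's formula for $\ln\Gamma(a+\zeta)$ and $\ln(1-\zeta/\delta_j)$, and by (3.2),

$$m(\zeta)=y^{-2\zeta}e^{\varepsilon(\zeta)},\qquad\varepsilon(\zeta)=O\Big(\frac{|\zeta|}a+\frac{L|\zeta|^2}A\Big),\qquad|\zeta|\le\frac A2, \tag{3.11}$$

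where $\varepsilon$ is holomorphic. We distinguish two cases.

*Case 1: $A\le L^2$.* Take $a=\lceil L^2B\rceil$, so that $y\le2L^4e^{-(L-3)/2}$. For $0<x\le1/4$, move the contour in (3.3) to $\operatorname{Re}\zeta=-1/2$. It crosses the poles $\pm ix$. On the new line, (3.6) gives
$$|K(\zeta,x)|=\frac{|K(\zeta+1,x)|}{|\zeta^2+x^2|}\le2|\Gamma(\zeta)|^2.$$
We also have there

$$\Big|\frac{(a-1)!}{(\zeta)_a}\Big|\le\frac{2\sqrt a}{|\zeta|},\qquad\prod_j\Big|1-\frac\zeta{\delta_j}\Big|^{-1}\le\prod_j\Big(1+\frac1{2\delta_j}\Big)^{-1}\le e^{-\Lambda/2+L/4}.$$

It follows that
$$F_a(x)=2\operatorname{Re}\big[\Gamma(2ix)m(ix)\big]+O\big(ye^{L/4}\big),$$
and the error term tends to zero.

Fix $\tau>0$ and let $x=\tau/(2\ln(1/y))$, which is $O(1/L)$. Then $m(ix)\to e^{i\tau}$ by (3.11), while $2ix\,\Gamma(2ix)\to1$. Hence $xF_a(x)\to\sin\tau$. The choices $\tau=\pi/2$ and $\tau=3\pi/2$ prove the claim.

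*Case 2: $A>L^2$.* Take $a=\lceil\max(L^2B,\sqrt L\,e^{\Lambda/2})\rceil$. By (3.2),

$$y\to\infty\qquad\text{and}\qquad Ly/A\to0 .$$

In particular, $\varepsilon(yu)/y\to0$ locally uniformly in $u\in\mathbb C$. Let $x=\sqrt2\,y+\tau$ with $\tau\in[0,4]$, so that $x\le a/10$ for large $L$. We perturb the classical saddle point computation for the modified Bessel function of imaginary order.

With $u_\pm:=u\pm i\sqrt2$ and principal logarithms, define

$$\phi(u):=u_+\ln u_++u_-\ln u_--2u,\qquad\phi_L(u):=\phi(u)+\frac{\varepsilon(yu)}y .$$

Stirling's formula and (3.11) give

$$y\,K(yu,x)\,m(yu)=2\pi\,e^{y\phi_L(u)}\,u_+^{-1/2+i\tau}\,u_-^{-1/2-i\tau}\,(1+o(1)). \tag{3.12}$$

This holds uniformly in $\tau$, and locally uniformly in $u$ off the cuts $\pm i\sqrt2+(-\infty,0]$. We have $\phi'(u)=\ln u_++\ln u_-$, so $\phi'(i)=0$ and $\phi''(i)=2i$. Moreover, $\operatorname{Re}\phi(iv)=-\pi\sqrt2$ for $|v|<\sqrt2$.

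Fix a small $\eta>0$. Let $\gamma$ be the path that runs vertically from $-\eta$ to $-\eta+i(1-\eta)$, then diagonally through $i$ to $\eta+i(1+\eta)$, and then vertically to $\eta+i\infty$. The contour in (3.3) can be deformed into $y\gamma$ together with its mirror image in the real axis, without crossing a pole. Thus

$$F_a(x)=\frac1\pi\operatorname{Im}\int_\gamma y\,K(yu,x)\,m(yu)\,du. \tag{3.13}$$

On $\gamma$, the function $\operatorname{Re}\phi$ attains its maximum only at $i$, for the following reasons.

* In the rectangle $[-\eta,0]\times[0,1-\eta]$ we have $\operatorname{Re}\phi'(u)=\ln|u^2+2|>0$. Hence $\operatorname{Re}\phi<-\pi\sqrt2$ on the first piece.
* On the diagonal, $\phi(u)-\phi(i)=-|u-i|^2+O(|u-i|^3)$.
* On the last piece, $\operatorname{Im}\phi'=\arg u_++\arg u_->0$, so $\operatorname{Re}\phi$ decreases upwards.

We next bound the far part of $\gamma$. Let $\zeta=\eta y+iv$ with $v\ge2x$. By (2.3),
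$$|K(\zeta,x)|\le|\Gamma(\zeta)|^2\exp\Big(2x^2\sum_{k\ge0}|\zeta+k|^{-2}\Big)\le e^{O(y)}|\Gamma(\zeta)|^2.$$
By (3.4) and (3.11),

$$|\Gamma(\zeta)^2m(\zeta)|\le\Gamma(\eta y)^2m(\eta y)\prod_{k=0}^{a-1}\Big(1+\frac{v^2}{(\eta y+k)^2}\Big)^{-1}\le e^{O(y)}\Big(1+\frac{v^2}{4y^2}\Big)^{-y}.$$

For a sufficiently large constant $V$, the part of (3.13) with $\operatorname{Im}u\ge V$ is therefore $O(e^{-5y})$. This is negligible, since $5>\pi\sqrt2$.

On the remaining compact part of $\gamma$ we use (3.12). Since $\phi_L\to\phi$ locally uniformly, $\phi_L$ has a critical point $u_L\to i$, with $\phi_L''(u_L)\to2i$. Translate the diagonal piece so that it passes through $u_L$, and join it to the rest of $\gamma$ by short segments. If $\eta$ is small, then $\operatorname{Re}(\phi_L(u)-\phi_L(u_L))\le-|u-u_L|^2/2$ on the translated piece. Elsewhere on the compact part, this difference is bounded above by a negative constant. Laplace's method now gives, uniformly in $\tau\in[0,4]$,

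$$F_a(\sqrt2\,y+\tau)=2\sqrt{\pi/y}\;e^{y\operatorname{Re}\phi_L(u_L)-\pi\tau}\Big[\sin\big(\vartheta_L+2\tau\ln(1+\sqrt2)\big)+o(1)\Big],$$

where $\vartheta_L:=y\operatorname{Im}\phi_L(u_L)+\pi/4$ does not depend on $\tau$. As $8\ln(1+\sqrt2)>2\pi$, both signs occur. $\square$

*Proof of Theorem 3.3.* Choose $C$ so large that Lemmas 3.5 and 3.6 apply with $L=C+3$. They provide an integer $a$ with $S(F_a)\ge n+1$. By (3.5), $F_a$ is a linear combination of $n+1$ of the functions $K(\delta,\cdot)$, $\delta\in D$. The negative minor is given by Lemma 3.4. $\square$

### 3.3 The Critical Mesh and the Order on an Interval

The two theorems meet at the same density of shapes.

**Corollary 3.7.** *(i) Let $\delta_0,h>0$. If $h\ge1/2$, then $K$ is strictly totally positive on $\{\delta_0+kh:k\ge0\}$. If $h<1/2$, then $K$ is not totally positive on this set.*

*(ii) Let $0<\delta_1<\delta_2<\cdots$ satisfy $j/\delta_j\to d\in[0,\infty)$. If $d<2$, then $K$ is strictly totally positive on some tail of the sequence. If $d>2$, then $K$ is totally positive on no tail.*

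*Proof.* If $h\ge1/2$, the $j$-th point of the progression exceeds $(j-1)/2$. If $d<2$, the same is true after finitely many terms are deleted. Theorem 3.1 applies in both cases.

If $d>2$, then for fixed $k$ with $\delta_k\ge1$,
$$\mathcal E(\{\delta_k,\dots,\delta_n\})=(d-2+o(1))\ln n\to\infty,$$
and Theorem 3.3 applies. This includes progressions with $h<1/2$. $\square$

**Corollary 3.8.** *Let $J\subset(0,\infty)$ be a non-degenerate interval, bounded or not, with left endpoint $\delta\ge0$. With $C$ as in Theorem 3.3, it holds that*

$$\lfloor2\delta\rfloor+2\le r(J)\le C(\delta+1).$$

*Moreover, there is $\delta_*>0$ such that $r(J)=2$ whenever $\delta<\delta_*$.*

*Proof.* Any $n\le2\delta+2$ distinct points of $J$ satisfy (3.1). This gives the lower bound.

For the upper bound, take $\lfloor C(\delta+1)\rfloor+1$ points of $J+1$ so close to $\delta+1$ that their excess is at least $C$. By Theorem 3.3, some combination of $k\le C(\delta+1)+1$ of the corresponding functions has at least $k$ sign changes. By Theorem 3.1, a combination with at least as many sign changes as terms has at least three terms. We may therefore apply Lemma 3.2 twice. The result is a combination of $k-2$ functions with shapes in $J$ and at least $k-2$ sign changes. Lemma 3.4 then gives a negative minor of order $k-2$ on $J$.

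For the last claim, note that for $x>0$ the kernel is positive and analytic up to and including $\delta=0$. Set

$$\kappa(\delta,x):=\partial_\delta\partial_x\ln K(\delta,x)=4x\sum_{k=0}^\infty\frac{k+\delta}{((k+\delta)^2+x^2)^2}.$$

Up to the factor $-1/\alpha$, this is the $(\delta,\mu)$ entry of the Hessian in [7]. Sylvester's determinant identity gives

$$\det\big[\partial_\delta^j\partial_x^lK\big]_{j,l=0}^2=K^3\kappa^2\big(2\kappa+\partial_\delta\partial_x\ln\kappa\big). \tag{3.14}$$

Let $\sigma:=\sum_{k\ge1}k^{-3}$. The Laurent expansions at $x=0$ begin with
$$\kappa(0,x)=4\sigma x+O(x^3),\qquad\partial_\delta\kappa(0,x)=4x^{-3}+O(x).$$
Hence $\partial_\delta\partial_x\ln\kappa(0,x)\sim-4/(\sigma x^5)$ as $x\downarrow0$. For a fixed small $x$, (3.14) is thus negative for all $\delta$ in some interval $[0,\delta_*)$. Since (3.14) is a limit of positive multiples of minors of order three, some such minor on $J$ is negative. $\square$

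The lower bound in Corollary 3.8 is thus attained for small $\delta$, and gives the correct growth rate for large $\delta$. We do not know whether $r([\delta,\infty))/\delta$ converges.

## 4 Illustrations

We first consider expected payoffs as functions of the maturity. Let $Y_t=|X_t-t\mu|/\alpha$ as in Section 2, and fix maturities $T_k=T_0+k\Delta$, $k\ge0$, with $T_0,\Delta>0$.

**Corollary 4.1.** *The inequality*

$$S\big(\mathbb E[\Phi(Y_{T_0})],\ \mathbb E[\Phi(Y_{T_1})],\ \dots\big)\le S(\Phi)$$

*holds for every bounded continuous function $\Phi$ on $[0,\infty)$ if and only if $\delta\Delta\ge1/2$.*

*Proof.* Sufficiency follows from (2.2), Corollary 3.7 and (F2).

Suppose that $\delta\Delta<1/2$. As in the proof of Corollary 3.7, Theorem 3.3 applies to a finite set of the shapes $\delta T_j$. Lemma 3.4, with one later maturity added, provides points $x_l$ and a vector $v$ with $S(v)\le k-1$. Let $\Phi$ be a sum of narrow continuous bumps, each of constant sign, located at the $x_l$ and with integrals $v_l/\cosh(\beta x_l)$. Then $S(\Phi)\le k-1$, whereas by (2.2) the expectations change sign at least $k$ times. $\square$

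When $\delta\Delta\ge1/2$, we may apply this to $\Phi$ minus a constant. The sampled term structure then crosses each level at most as often as the payoff does. For example, a unimodal payoff of $Y_t$ has a unimodal sampled term structure.

We next turn to likelihood ratio weights. The weight for the $k$-th derivative of an expectation in $\delta$ is

$$W_k(x):=\frac{\partial_\delta^kf(x;\theta)}{f(x;\theta)} .$$

The cases $k=1,2$ are expressed in [7] through infinite series.

**Corollary 4.2.** *If $1\le k\le2\delta+1$, then $W_k$ is symmetric about $\mu$ and changes sign exactly $k$ times on each side of $\mu$, for all $\alpha$ and $\beta$.*

*Proof.* Let $g(x):=\partial_\delta^k\big[c_\beta(\delta)K(\delta,x)\big]$. By (2.1), $W_k(x)=g(\tilde x)/(c_\beta(\delta)K(\delta,\tilde x))$, which is even in $\tilde x$. The function $g/k!$ is a pointwise limit of divided differences at $k+1$ nodes decreasing to $\delta$. These nodes satisfy (3.1), so $S(g)\le k$ by Theorem 3.1.

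For the reverse inequality, the normalization in (2.1) gives, for $|b|<\pi$,

$$2\sum_{j=0}^\infty\frac{b^{2j}}{(2j)!}\int_0^\infty x^{2j}g(x)\,dx=\Big(\frac{\cos(\beta/2)}{\cos(b/2)}\Big)^{2\delta}\Big(2\ln\frac{\cos(\beta/2)}{\cos(b/2)}\Big)^k.$$

As a function of $b^2$, the right hand side has a zero of order $k$ at $\beta^2$. If $\beta=0$, the first $k$ moments on the left vanish. If $\beta\ne0$, the moments change sign at least $k$ times, by (F1). In either case, $u\mapsto\int_0^\infty x^ug(x)\,dx$ has at least $k$ zeros in $[0,\infty)$. A further application of (F1), with $x=e^{-v}$, gives $S(g)\ge k$. $\square$

## References

[1] de Branges, L. (1972) Tensor product spaces, *Journal of Mathematical Analysis and Applications*, **38**, 109-148.

[2] Grigelionis, B. (1999) Processes of Meixner type, *Lithuanian Mathematical Journal*, **39**(1) 33-41.

[3] Iserles, A., Nørsett, S.P. (1988) On the theory of biorthogonal polynomials, *Transactions of the American Mathematical Society*, **306**(2) 455-474.

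[4] Karlin, S. (1964) Total positivity, absorption probabilities and applications, *Transactions of the American Mathematical Society*, **111**, 33-107.

[5] Karlin, S. (1968) *Total Positivity, Volume I*, Stanford University Press.

[6] Karlin, S., Proschan, F. (1960) Pólya type distributions of convolutions, *Annals of Mathematical Statistics*, **31**(3) 721-736.

[7] Kawai, R. (2012) Likelihood ratio gradient estimation for Meixner distribution and Lévy processes, *Computational Statistics*, doi:10.1007/s00180-011-0288-7.

[8] Koekoek, R., Lesky, P.A., Swarttouw, R.F. (2010) *Hypergeometric Orthogonal Polynomials and Their q-Analogues*, Springer.

[9] Konhauser, J.D.E. (1967) Biorthogonal polynomials suggested by the Laguerre polynomials, *Pacific Journal of Mathematics*, **21**(2) 303-314.

[10] Malliavin, P., Rubel, L.A. (1961) On small entire functions of exponential type with given zeros, *Bulletin de la Société Mathématique de France*, **89**, 175-206.

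[11] Pólya, G., Szegő, G. (1976) *Problems and Theorems in Analysis II*, Springer.

[12] Schoenberg, I.J. (1951) On Pólya frequency functions I. The totally positive functions and their Laplace transforms, *Journal d'Analyse Mathématique*, **1**, 331-374.

[13] Schoutens, W., Teugels, J.L. (1998) Lévy processes, polynomials and martingales, *Communications in Statistics: Stochastic Models*, **14**, 335-349.

[14] Simon, T. (2016) Total positivity in stable semigroups, *Constructive Approximation*, **44**, 103-120; arXiv:1412.0132.

[15] Wilson, J.A. (1980) Some hypergeometric orthogonal polynomials, *SIAM Journal on Mathematical Analysis*, **11**(4) 690-701.
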